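# ITERATED LOGARITHMS AND THE EXACT ORDER OF GROWTH IN DEFINABLE VON NEUMANN–GALE MODELS

Claude

*Autonomous unpublished manuscript*

We study an expanding economy whose technology is a closed convex cone with free disposal, in which every good can be produced and there is no output without input. The cone is assumed to be semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure with real powers. We prove that the largest amount of any one good obtainable in $T$ periods from a positive stock is, within constant factors, a finite product $\alpha^T T^{d_0}(\log T)^{d_1}(\log\log T)^{d_2}\cdots$. Neither irreducibility nor a positive equilibrium is required. Every such product occurs for some technology in this class.

*Key words:* Von Neumann–Gale Model, Generalized Fractional Programming, Nonlinear Perron–Frobenius Theory, O-minimality.

## 1. Introduction

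Our subject is the behaviour, for large $T$, of the convex program

$$(\mathrm P_T)\qquad f_T(s)_i=\operatorname{Max}\{x_i(T)\mid x(0)\le s,\ (x(t),x(t+1))\in Z\text{ for }0\le t<T\}. \tag{1.1}$$

Here $Z\subset\mathbb R^p_+\times\mathbb R^p_+$ is the cone of feasible input–output pairs of an economy with $p$ goods, and $s$ is the initial stock. The model is due to von Neumann [14] for polyhedral cones and to Gale [6] in general; see [10] for the classical theory.

That theory replaces (1.1) by the generalized fractional program

$$(\mathrm P)\qquad v(\mathrm P)=\operatorname{Max}\Big\{\operatorname*{Min}_{i:\,x_i>0}\ y_i/x_i\ \Big|\ (x,y)\in Z,\ x\neq0\Big\}. \tag{1.2}$$

Suppose that (P) has a solution with $x>0$, and that there are prices $u>0$ with $\langle u,y\rangle\le v(\mathrm P)\langle u,x\rangle$ on $Z$. Then, from a positive stock, every good grows like $v(\mathrm P)^T$. Both conditions can fail. Crouzeix, Ferland and Schaible [4] analyzed such degeneracies for linear ratios. They showed that duality survives when the optimum is not attained, and that unboundedness may be detected by a parameter-dependent vector although no single ray detects it. We ask what the economy itself does in the degenerate case.

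Under the assumptions $\mathrm H_1$–$\mathrm H_4$ below, the answer for $s>0$ is

$$f_T(s)_i\asymp\alpha_i^T\,\ell_0(T)^{d_{i0}}\,\ell_1(T)^{d_{i1}}\cdots\ell_p(T)^{d_{ip}}, \tag{1.3}$$

where $\ell_0(T)=T$, $\ell_{j+1}=\log\ell_j$, and $\asymp$ means that the ratio stays between two positive constants. Conversely, all products of this kind occur, for suitable $p$. Thus the possible orders of growth are completely classified. In particular, factors such as $\exp\sqrt T$ and unbounded oscillations are impossible.

The earlier results on exact orders in the reducible case that we know of concern piecewise linear dynamics, and have the form $\alpha^TT^d$ with $d$ an integer. They start from Rothblum's index theory of nonnegative matrices [12]. Rothblum and Whittle [13] and Zijm [15] treated maxima of matrices with independently chosen rows, Bondarenko [2] treated minima, and Bui [3] treated products from a finite set of nonnegative matrices. For nonlinear maps, Bolte, Gaubert and Vigeral [1] used o-minimality to prove that geometric growth rates exist. Their result needs no concavity, but it leaves a factor $e^{o(T)}$ undetermined. Iterated logarithms, produced by a recursion of reduced problems, were found in a different setting by Haiden, Katzarkov, Kontsevich and Pandit [7], who studied gradient flows on quiver representations.

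In Section 2 we solve a fractional program along curves instead of rays. This gives a vector of exponents and a limit model. Section 3 uses a parametric problem to pass from average output to terminal output. In Section 4 we show that the growth not yet accounted for is the growth of the limit model, run on the clock $\log t$. Section 5 shows that this construction can be repeated only finitely often before it becomes stationary, and proves (1.3). Concave maps and the converse are treated in Section 6.

Operations and inequalities on vectors are componentwise, and $t^a=(t^{a_1},\dots,t^{a_p})$. A scalar added to a vector is added to each component. We write $\mathbf 1_J$ for the indicator vector of $J$, $\mathbf 1=(1,\dots,1)$ and $|x|=\sum|x_i|$. Distances refer to this norm. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on the horizon, the time or the path considered, and $T$ is taken to be large. A *monomial of depth $k$* is a vector function $\ell_0^{a^0}\cdots\ell_{k-1}^{a^{k-1}}$ with $a^j\in\mathbb R^p$.

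We call $Z$ a *technology* if it satisfies the following assumptions.

$(\mathrm H_1)$ (Convexity and free disposal): $Z$ is a closed convex cone, and $(x,y)\in Z$, $x'\ge x$, $0\le y'\le y$ imply $(x',y')\in Z$.

$(\mathrm H_2)$ (No output without input): $(0,y)\in Z$ implies $y=0$. Hence $|y|\lesssim|x|$ on $Z$.

$(\mathrm H_3)$ (Producibility): some $(x,y)\in Z$ has $y>0$.

$(\mathrm H_4)$ (Definability): $Z$ is definable in a fixed polynomially bounded o-minimal expansion of the real field containing all real power functions.

By Miller [11], there is such a structure containing all globally subanalytic sets. So $\mathrm H_4$ covers every semialgebraic cone, including those described by second-order cone or semidefinite constraints. It also covers Cobb–Douglas and CES production functions with real exponents. We use only the following facts [5, 11].

$(\mathrm O_1)$ First-order constructions preserve definability, and a definable family of nonempty sets has a definable selection.

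$(\mathrm O_2)$ If $h(t,y)$ is definable, there is a finite set $E\subset\mathbb R$ with the following property. For each $y$, either $h(t,y)=0$ for large $t$, or $h(t,y)/t^a$ has a finite nonzero limit as $t\to\infty$ for some $a\in E$.

## 2. Derivation of a limit model

We first record two consequences of definability.

**Lemma 2.1.** (i) *If $h$ is positive and definable on $(0,\infty)^k$, then $h(\ell_0(T),\dots,\ell_{k-1}(T))$ is asymptotic to a positive constant times a product of real powers of $\ell_0(T),\dots,\ell_{k-1}(T)$.*

(ii) *For a definable family of closed convex cones $K_\lambda$, there are a definable closed convex cone $K$ and $c>0$ such that, for large $\lambda$ and all $z$,*

$$|\operatorname{dist}(z,K_\lambda)-\operatorname{dist}(z,K)|\le\lambda^{-c}|z|. \tag{2.1}$$

We then say that $K_\lambda\to K$ *at rate* $\lambda^{-c}$.

**Proof.** (i) The case $k=1$ is $\mathrm O_2$. For $k>1$ write $h(t,y)\sim c(y)t^{a(y)}$, where $y=(y_1,\dots,y_{k-1})$, the functions $a,c$ are definable, and $a$ takes finitely many values. There is a definable $b(y)>0$ such that the relative error is at most $1/y_1$ for $t\ge b(y)$.

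Apply the induction hypothesis, with $\log T$ in place of $T$, to $b$, $c$ and $\exp a$. At $y=(\ell_1(T),\dots,\ell_{k-1}(T))$ we find that $b(y)<T$, that $a(y)$ is eventually constant, and that $c(y)$ has the required form.

(ii) The functions $\operatorname{dist}(\cdot,K_\lambda)$ are sublinear and 1-Lipschitz. By $\mathrm O_2$ they converge pointwise, hence uniformly on the unit ball. Let $K$ be the zero set of the limit. Taking cluster points of nearest points shows that the limit is $\operatorname{dist}(\cdot,K)$. The uniform error on the unit ball is definable in $\lambda$ and tends to zero, so $\mathrm O_2$ gives (2.1). □

It is convenient to work with stocks and their increments. A *system* is a definable closed convex cone $W\subset\mathbb R^p_+\times\mathbb R^p$ that contains $(0,-h)$ for all $h\ge0$. So the second component of a point of $W$ may always be decreased. A cone $Z$ satisfying $\mathrm H_1$ and $\mathrm H_4$ gives the system

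$$W(Z)=\{(x,v)\mid (x,(x+v)_+)\in Z\}=\{(x,v)\mid v\le y-x\text{ for some }(x,y)\in Z\}.$$

A system is *critical* if for every $\delta>0$:

$(\mathrm C_1)$ $(x,-\delta x)\in W$ for some $x>0$;

$(\mathrm C_2)$ $(x,\delta x)\in W$ implies $x=0$.

By compactness of the unit simplex, $\mathrm C_2$ gives

$$|x|\le C_\delta\operatorname{dist}((x,\delta x),W)\qquad(x\ge0). \tag{2.2}$$

For a critical system, $\varepsilon>0$ and $s\ge0$, consider the parametric problem

$$R_\varepsilon(s)_i=\operatorname{Max}\{x_i\mid (x,\varepsilon(x-s))\in W\}. \tag{2.3}$$

It is feasible at $x=0$ and bounded by (2.2). The function $R$ is definable, and it is nondecreasing and positively homogeneous in $s$.

The next lemma produces the exponents. Its role is similar to that of Kohlberg's invariant half-lines [8].

**Lemma 2.2.** *Let $W_\lambda$ be a definable family of systems, and let $\psi:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Let $\mathcal S$ be the set of $a\in\mathbb R^p$ for which there is $x(\lambda)\asymp\lambda^a$ with*

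$$(x(\lambda),\psi(a)x(\lambda))\in W_\lambda\quad\text{for all large }\lambda.$$

*Suppose that $\mathcal S$ is nonempty and bounded above, and let $a$ be its componentwise supremum. Then the limit $W'$ of the cones*

$$\{(\xi,\eta)\mid(\lambda^a\xi,\ \lambda^a(\eta+\psi(a)\xi))\in W_\lambda\} \tag{2.4}$$

*is a critical system.*

**Proof.** The limit exists, at some rate $\lambda^{-c}$, and it is a system.

Let $b,b'\in\mathcal S$ have curves $x,x'$, and put $b''=\max(b,b')$. Then

$$\psi(b)x+\psi(b')x'=(\psi(b'')+o(1))(x+x').$$

The curve $\lambda^{-\beta}(x+x')$ therefore shows that $b''-\beta\in\mathcal S$ for every $\beta>0$. Hence $a$ lies in the closure of $\mathcal S$.

To prove $\mathrm C_1$, fix $\delta>0$ and put

$$h(\lambda)=\operatorname{Max}\{\operatorname{Min}_i\lambda^{-a_i}x_i\mid x\le\lambda^a,\ (x,(\psi(a)-\delta)x)\in W_\lambda\}.$$

Points of $\mathcal S$ near $a$ show that $\lambda^{-\beta}\lesssim h(\lambda)\le1$ for every $\beta>0$. By $\mathrm O_2$, $h\asymp1$. So there is a curve $x^\delta$ with

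$$x^\delta\asymp\lambda^a,\qquad(x^\delta,(\psi(a)-\delta)x^\delta)\in W_\lambda. \tag{2.5}$$

A cluster point of $\lambda^{-a}x^\delta$ satisfies $\mathrm C_1$.

To prove $\mathrm C_2$, suppose that $(\xi,\delta\xi)\in W'$ and that $\xi$ has nonempty support $J$. The cone (2.4) contains a point $(\xi_\lambda,\eta_\lambda)=(\xi,\delta\xi)+O(\lambda^{-c})$. Choose $0<\beta<c/2$ with $\psi(a+\beta)<\psi(a)+\delta$, and then $\delta'>0$ with $\psi(a-\beta)<\psi(a)-\delta'$. The pair

$$(x,v)=\lambda^\beta\big(\lambda^a\xi_\lambda,\ \lambda^a(\eta_\lambda+\psi(a)\xi_\lambda)\big)+\lambda^{-\beta}\big(x^{\delta'},\ (\psi(a)-\delta')x^{\delta'}\big)$$

belongs to $W_\lambda$. The first term dominates on $J$. The second dominates outside $J$, because $\beta-c<-\beta$.

Thus $x\asymp\lambda^b$, where $b=a+\beta$ on $J$ and $b=a-\beta$ outside $J$. The ratio $v_i/x_i$ tends to $\psi(a_i)+\delta$ on $J$ and to $\psi(a_i)-\delta'$ outside $J$. Both limits exceed $\psi(b_i)$. Hence $b\in\mathcal S$, which contradicts the definition of $a$. □

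**Theorem 2.3.** (i) *For every technology $Z$ there is a vector $\alpha>0$ such that the cones*

$$Z_t=\{(\xi,\xi')\mid(\alpha^t\xi,\alpha^{t+1}\xi')\in Z\}$$

*converge, at some rate $e^{-ct}$, to a technology $Z'$ with $W(Z')$ critical.*

(ii) *For every critical system $W$ there is $\rho\in\mathbb R^p$ such that, with*

$$M_t(x,v)=\big(t^{-\rho}x,\ t^{-\rho}(tv-\rho x)\big), \tag{2.6}$$

*the cones $M_tW$ converge, at some rate $t^{-c}$, to a critical system $W'$.*

**Proof.** (i) Take $W_\lambda=W(Z)$ and $\psi(a)=e^a-1$. The condition defining $\mathcal S$ becomes $(x,e^ax)\in Z$. By $\mathrm H_3$, $(\mathbf 1,\beta\mathbf 1)\in Z$ for some $\beta>0$, so $(\log\beta)\mathbf 1\in\mathcal S$. Applying $|y|\lesssim|x|$ at a largest component of $x(\lambda)$ bounds $\max_i a_i$ on $\mathcal S$.

Let $a$ be the supremum, $\alpha=e^a$ and $\lambda=e^t$. The cones $Z_t$ are definable in $\lambda$, and their limit $Z'$ inherits free disposal. The cone (2.4) is $\{(\xi,\eta)\mid(\xi,\eta/\alpha)\in W(Z_t)\}$. Its limit is given by the same formula with $Z'$ in place of $Z_t$. Dividing the second component by a positive vector does not affect criticality, so $W(Z')$ is critical. Finally $\mathrm C_2$ gives $\mathrm H_2$ for $Z'$, and $\mathrm C_1$ gives $\mathrm H_3$.

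(ii) Take $W_t=\{(x,tv)\mid(x,v)\in W\}$ and $\psi(a)=a$. Then (2.4) is $M_tW$. By $\mathrm C_1$ there is a definable $x(t)>0$ with $(x,-x/t)\in W$, and $x\asymp t^b$ for some $b$. The curve $t^{-N}x$ shows that $b-N\in\mathcal S$ when $b-N\le-\mathbf 1$.

If $a\in\mathcal S$ has curve $x$, then $ax\ge x-t\mathbf 1$ for large $t$. Indeed, this is clear where $a_i\ge1$, and elsewhere $x_i=o(t)$. Therefore $x\le tR_{1/t}(\mathbf 1)$. The right side is bounded by a fixed power of $t$, so $\mathcal S$ is bounded above. □

The map (2.6) expresses the substitution $x(t)=t^\rho\xi(\log t)$.

## 3. The parametric problem and the final phase

We need both discrete and continuous time.

In *discrete time*, $W=W(Z)$ for a technology $Z$. A *path* is a sequence $x(t)\ge0$ with $(x(t),\dot x(t))\in W$, where $\dot x(t)=x(t+1)-x(t)$. These are the sequences in (1.1). The symbol $\int_a^b$ denotes the sum over $a\le t<b$, and $w^+(t)=w(t+1)$.

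In *continuous time*, $W$ is any system. A *path* is a nonnegative, left-continuous, piecewise Lipschitz function with finitely many jumps, all downward, such that

$$(x,\dot x)\in W\quad\text{and}\quad\dot x\le x\quad\text{almost everywhere}.$$

In particular $x(t)\le e^{t-u}x(u)$ for $t\ge u$. Here $w^+=w$.

In both cases, for integers $T$, let $f_T(s)_i$ be the supremum of $x_i(T)$ over paths on $[0,T]$ with $x(0)\le s$. Paths can be added, multiplied by positive numbers and extended by zero. They can be concatenated when the second starts below the end of the first. Averaging $p$ paths gives one with $x(T)\ge f_T(s)/(2p)$. Therefore

$$f_u(f_t(s))/(2p)\le f_{t+u}(s)\le f_u(f_t(s)). \tag{3.1}$$

For a path $x$ and a Lipschitz scalar weight $w\ge0$, convexity and integration by parts give

$$\Big(\int_a^bw^+x,\ \ w(b)x(b)-w(a)x(a)-\int_a^b\dot w\,x\Big)\in W. \tag{3.2}$$

In the rest of this section $W$ is critical. Take $w(t)=\varepsilon(1+\varepsilon)^{a-t}$ in discrete time and $w(t)=\varepsilon e^{\varepsilon(a-t)}$ in continuous time. Then $\dot w=-\varepsilon w^+$. With $q=w(b)/w(a)$, we obtain from (3.2)

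$$\int_a^bw^+x\le R_\varepsilon\big((x(a)-qx(b))_+\big),\qquad\int_a^bw^+=1-q. \tag{3.3}$$

The following lemma is a convex analogue of the Kreiss matrix theorem [9].

**Lemma 3.1.** *Let $G>0$ and $K\ge1$. If $R_\varepsilon(G)\le KG$ for $1/n\le\varepsilon\le1$, then $f_t(G)\le(100pK^2)^{2^p}G$ for all integers $0\le t\le n$.*

**Proof.** Put $\|x\|=\max_i x_i/G_i$. Every path satisfies

$$\|x(u+1)\|\le4K\|x(u)\|.$$

In continuous time this follows from $\dot x\le x$. In discrete time, apply (3.3) with $\varepsilon=1$ to the path $x(u),x(u+1),0$.

Let $M=100pK^2$ and $N=2^p$. Suppose that $\|x(0)\|\le1$ and $\|x(t)\|>M^N$. For $0\le k\le N$, let $t_k$ be the least integer such that $\|x(u)\|>M^k$ at all integers $u\in[t_k,t]$. Then $\|x(t_k)\|\le4KM^k$, and so $t_0<\dots<t_N$. Two of the $N+1$ sets

$$J_k=\{i\mid x_i(t_k)\ge12KM^{k-1}G_i\}$$

coincide, say $J_k=J_l$ with $k<l$.

Use (3.3) with $a=t_k$, $b=t_l$ and $\varepsilon=1/(b-a)$, so that $1/3\le q\le1/2$. For $i\in J_k$ we have $qx_i(b)\ge4KM^kG_i\ge x_i(a)$. For the other $i$ we have $x_i(a)<12KM^{k-1}G_i$. Thus $X=\int_a^bw^+x$ satisfies $\|X\|\le12K^2M^{k-1}$.

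On the other hand, $\|x(u)\|\ge M^k/3$ throughout $[a,b]$. Hence

$$p\|X\|\ge\sum_iX_i/G_i\ge M^k/6.$$

This gives $M\le72pK^2$, a contradiction. □

Terminal output can be much larger than average output, since stocks may be used up in a short final phase. The next theorem accounts for that phase.

**Theorem 3.2.** *Let $W$ be critical, in discrete or continuous time, and let $r$ be a monomial of depth $k\ge1$. Assume that*

(A) *$\int_{\lfloor T/2\rfloor}^Tx\lesssim T\,r(T)$ for all paths on $[0,T]$ with $x(0)\le\mathbf 1$;*

(B) *$f_T(\mathbf 1)\gtrsim r(T)$.*

*Then $f_T(\mathbf 1)\asymp m(T)$ for a monomial $m$ of depth $k$.*

**Proof.** Put $G=\max_{0\le u\le T}f_u(r(T))$, so that $G\ge r(T)$. First we show that

$$f_t(\mathbf 1)\asymp G\qquad\text{for all integers }t\in[2T,3T]. \tag{3.4}$$

The lower bound follows from (3.1) and from (B) at time $t-u$. For the upper bound, take a path on $[0,t]$ with $x(0)\le\mathbf 1$. By (A), there is $t'\in[t-T,t]$ with $\sum_ix_i(t')/r_i(T)\lesssim1$. In continuous time we may round $t'$ up to an integer. Then $x(t)\lesssim f_{t-t'}(r(T))\le G$.

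Next we show that, for some constant $L$,

$$R_\varepsilon(G)\le2L^2G\qquad(2L/T\le\varepsilon\le1). \tag{3.5}$$

For each integer $u\in[2T,3T)$, (3.4) gives a path $y$ with $y(0)\lesssim\mathbf 1$ and $y(u+1)\ge3G$. Let $y^u$ equal $y$ up to time $u$, equal $(u+1-t)y(t)$ on $[u,u+1]$, and vanish afterwards. This path has a surplus $G$ on $[u,u+1)$: the path conditions still hold there with $\dot y^u+G$ in place of $\dot y^u$. In continuous time this uses $y\ge G$ on $[u,u+1]$.

Let $L$ be a positive integer, let $2L/T\le\varepsilon\le1$, and let $(x,\varepsilon(x-G))\in W$. Put $\mu=\max_ix_i/G_i$ and $n=\lceil1/\varepsilon\rceil$. Then $Ln\le T$ and $(x,(x-2G)/n)\in W$.

On $[0,2T+Ln]$ consider $z=\zeta x$, where $\zeta(t)=(t-2T)_+/n$. The increment $\zeta(x-2G)/n$ satisfies the path conditions at $z$. For $u\ge2T$, the actual increment $\dot z=x/n$ exceeds it on $[u,u+1)$ by

$$\frac{(1-\zeta)x+2\zeta G}{n}\le c_uG,\qquad c_u=\begin{cases}(\mu+2L)/n&\text{if }u<2T+n,\\2L/n&\text{otherwise.}\end{cases}$$

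Hence $z+\sum_{u=2T}^{2T+Ln-1}c_uy^u$ is a path. It starts below a constant multiple of $(\mu+2L^2)\mathbf 1$ and ends above $Lx$. By (3.4),

$$L\mu\le C(\mu+2L^2),$$

with $C$ independent of $L$. Fixing $L\ge2C$ gives $\mu\le2L^2$, which is (3.5).

Finally, for $\theta>0$ and a vector $s>0$, let $H(\theta,s)$ be the componentwise infimum of the vectors $G'\ge s$ such that

$$R_\varepsilon(G')\le2L^2G'\qquad(2L/\theta\le\varepsilon\le1).$$

If there is no such vector, put $H(\theta,s)=s$. The function $H$ is positive and definable.

By (3.5), $\bar H=H(T,r(T))\le G$. Since $R_\varepsilon$ is monotone, $\bar H$ itself satisfies the displayed inequalities with $\theta=T$. Apply Lemma 3.1 on at most $4L$ successive intervals of length $\lfloor T/(2L)\rfloor$. It gives $f_u(\bar H)\lesssim\bar H$ for $u\le T$, and so $G\lesssim\bar H$. Therefore

$$f_{2T}(\mathbf 1)\asymp f_{2T+1}(\mathbf 1)\asymp H(T,r(T)).$$

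The right side is a positive definable function of $\ell_0(T),\dots,\ell_{k-1}(T)$. Lemma 2.1(i) completes the proof. □

## 4. Comparison with the limit model

A prime on $f$ indicates that it is computed in the limit model.

### 4.1. Removing the geometric factor

**Theorem 4.1.** *In Theorem 2.3(i), $f_T(\mathbf 1)\asymp\alpha^Tf'_T(\mathbf 1)$.*

**Proof.** Fix $e^{-c/2}<q<q'<1$, and take $\xi^0>0$ with $(\xi^0,q'\xi^0)\in Z'$. Consider sequences $\xi(t)$ that start below $\mathbf 1$ and are eventually zero, and whose consecutive pairs lie either in $Z_t$ for all $t$, or in $Z'$ for all $t$.

We first bound such sequences. Put $Y=\sum_{t\ge t_0}q^t\xi(t)$. The distance to a convex cone is sublinear, so for large $t_0$

$$\operatorname{dist}((Y,Y/q),Z')\le q^{-1}|\xi(t_0)|+e^{-ct_0}(1+q^{-1})|Y|.$$

By $\mathrm C_2$, the left side is at least a fixed positive multiple of $|Y|$. Fixing $t_0$ large gives $|Y|\lesssim1$, and hence $|\xi(t)|\lesssim q^{-t}$. The error made in passing between $Z_t$ and $Z'$ is therefore $O(e^{-ct}q^{-t})=o(q^t)$, uniformly in the sequence.

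Suppose the pairs lie in $Z_t$. Move $(\xi(t),\xi(t+1))$ to a nearest point of $Z'$, and then add $q^t(\xi^0,q'\xi^0)$. If instead the pairs lie in $Z'$, first add $q^t(\xi^0,q'\xi^0)$ and then move to a nearest point of $Z_t$. In either case we obtain, in the other cone, a pair

$$(a_t,b_t)=(\xi(t),\xi(t+1))+q^t(\xi^0,q'\xi^0)+o(q^t).$$

From some fixed time $t_1$ on, $a_t\ge\xi(t)$ and $a_{t+1}\le b_t$. So $(a_t)_{t\ge t_1}$ is feasible in the other model and dominates $\xi$. The vector $a_{t_1}$ is bounded. By $\mathrm H_3$ it can be reached at time $t_1$ from a fixed multiple of $\mathbf 1$. Since $\xi$ follows the cones $Z_t$ exactly when $\alpha^t\xi(t)$ follows $Z$, the result follows. □

### 4.2. Passing from $t$ to $\log t$

**Theorem 4.2.** *Let $W,\rho,W'$ be as in Theorem 2.3(ii). Consider $W$ in discrete or continuous time, and $W'$ in continuous time. If $f'_S(\mathbf 1)\asymp m(S)$ for a monomial $m$, then $W$ satisfies* (A) *and* (B) *with*

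$$r(T)=T^\rho m(\log T).$$

**Proof.** Fix an integer $n\ge2$ such that $\gamma=1/n<c/2$, and put $\delta=\gamma/3$. We use the nodes $t_j=j^n$, whose spacing is $t_{j+1}-t_j\asymp t_j^{1-\gamma}$. Let $\varphi\ge0$ be smooth, supported in $[-1,1]$, with integral 1. A prime on a smooth function denotes its ordinary derivative.

By $\mathrm C_1$ there is $\xi^0>0$ such that $z(\tau)=e^{-\delta\tau}\xi^0$ satisfies

$$(z,\ z'+\tfrac\delta2z)\in W'. \tag{4.1}$$

The surplus $\frac\delta2z$ will absorb all approximation errors.

*Proof of* (B). Let $S=\lceil\log T\rceil+3$. Take a path $y$ of $W'$ with $y(0)\le\mathbf 1$ and $y(S)\gtrsim m(S)$. Since $\dot y\le y$, we have $y\gtrsim m(S)$ on $[S-6,S]$. Also $|y(\tau)|\lesssim(1+\tau)^N$ for a fixed $N$.

Put $\xi(\tau)=\int\varphi(u-\tau)y(u)\,du$ for $1\le\tau\le S-1$. By (3.2), $(\xi,\xi')\in W'$. The functions $\xi,\xi',\xi''$ are $O(\tau^N)$. Define

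$$x(t)=t^\rho(\xi+z)(\log t),\qquad\sigma(t)=\tfrac\delta2\,t^{\rho-1-\delta}\xi^0.$$

Then $M_t(x,x'+\sigma)\in W'$ by (4.1). By (2.1), at each large node there is $(\hat x_j,\hat v_j)\in W$ with

$$\hat x_j=x(t_j)+O(t_j^{\rho-c}\log^Nt_j),\qquad\hat v_j=(x'+\sigma)(t_j)+O(t_j^{\rho-1-c}\log^Nt_j).$$

Interpolate these pairs linearly. By convexity $(\hat x(t),\hat v(t))\in W$. We have $x''=O(t^{\rho-2}\log^Nt)$ and $c-\gamma>\gamma$. Consequently

$$\hat x=x+O(t^{\rho-\gamma}\log^Nt),$$

$$\dot{\hat x}=x'+O(t^{\rho-1-\gamma}\log^Nt),\qquad\hat v=x'+\sigma+O(t^{\rho-1-\gamma}\log^Nt).$$

These estimates hold in discrete time too, because the nodes are integers.

Now $\delta<\gamma$ and $x\ge t^{\rho-\delta}\xi^0$. So from a node $t_*$ independent of $T$ onwards,

$$\dot{\hat x}\le\hat v,\qquad\hat x\ge x/2,\qquad\dot{\hat x}\le\hat x.$$

Thus $t\mapsto\hat x(t_*+t)$ is a path of $W$ on $[0,T]$ with bounded initial value. Since $\log(t_*+T)\in[S-4,S-2]$, its final value is $\gtrsim T^\rho m(\log T)$.

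*Proof of* (A). Let $x$ be a path of $W$ on $[0,T]$ with $x(0)\le\mathbf 1$, extended by zero. For large $\tau$ put

$$\xi(\tau)=\int\varphi(\log t-\tau)\,t^{-\rho-1}x(t)\,dt,\qquad\mu(\tau)=\int_{|\log t-\tau|\le2}|t^{-\rho-1}x(t)|\,dt.$$

Integrals in $t$ are sums in discrete time. We have

$$|\xi(\tau)|\lesssim\mu(\tau)\le\int_{\tau-3}^{\tau+3}|\xi(u)|\,du. \tag{4.2}$$

Let $h_j$ be the piecewise linear function equal to 1 at $t_j$ and 0 at the other nodes. By (3.2),

$$(X_j,V_j)=\Big(\int h_j^+x,\ -\int\dot h_jx\Big)\in W.$$

Put $\mu_j=\int_{t_{j-1}}^{t_{j+1}}|t^{-\rho-1}x|$. Since $|\dot h_j|\lesssim t_j^{\gamma-1}$, the point $t_j^{-1}M_{t_j}(X_j,V_j)$ has norm $O(t_j^\gamma\mu_j)$. By (2.1) there is $(\xi_j,\eta_j)\in W'$ with

$$(\xi_j,\eta_j)=\big(t_j^{-\rho-1}X_j,\ \ t_j^{-\rho}V_j-\rho\,t_j^{-\rho-1}X_j\big)+O(t_j^{-\gamma}\mu_j). \tag{4.3}$$

Define

$$(\hat\xi,\hat\eta)(\tau)=\sum_j\varphi(\log t_j-\tau)\,(\xi_j,\eta_j)\in W'.$$

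We claim that

$$|\hat\xi-\xi|+|\hat\xi'-\xi'|+|\hat\eta-\xi'|\lesssim e^{-\gamma\tau}\mu(\tau). \tag{4.4}$$

For large $\tau$, the relevant $h_j$ are supported in $|\log t-\tau|\le2$. So the errors in (4.3) contribute $O(e^{-\gamma\tau}\mu(\tau))$. For the main terms, note that $\sum_j\chi(t_j)h_j$ is the linear interpolant $I\chi$ of a function $\chi$.

For $\chi(t)=\varphi(\log t-\tau)t^{-\rho-1}$ we have $(I\chi)^+=\chi+O(t^{-\rho-1-\gamma})$. This bounds the first term of (4.4). Replacing $\varphi$ by $-\varphi'$ bounds the second.

For $\chi(t)=\varphi(\log t-\tau)t^{-\rho}$, the slope of $I\chi$ is $\chi'+O(t^{-\rho-1-\gamma})$. Hence $\sum_j\chi(t_j)V_j$ equals $-\int\chi'x=\xi'+\rho\xi$, up to the permitted error. The remaining term of $\eta_j$ in (4.3) contributes $-\rho\xi$. This proves (4.4).

Next we bound $\mu$. Let $\tau_0$ be a large integer and $Y=\int_{\tau_0}^\infty e^{-\delta\tau}\xi(\tau)\,d\tau$. Integrating $(\xi,\xi')$ against $e^{-\delta\tau}$, and using (4.4) and (4.2), we obtain

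$$\operatorname{dist}((Y,\delta Y),W')\le|\xi(\tau_0)|+Ce^{-\gamma\tau_0}\int_{\tau_0}^\infty e^{-\delta\tau}\mu(\tau)\,d\tau\le C(\tau_0)+C'e^{-\gamma\tau_0}|Y|.$$

Here $C'$ is independent of $\tau_0$. The constant $C(\tau_0)$ is independent of the path, because paths starting below $\mathbf 1$ are uniformly bounded on bounded time intervals. By (2.2), a fixed large $\tau_0$ gives $|Y|\lesssim1$. Then (4.2) gives $\mu(\tau)\lesssim e^{\delta\tau}$, and the errors in (4.4) are $O(e^{-2\delta\tau})$.

In view of (4.1), for a large constant $C$ the function $y=\hat\xi+Cz$ satisfies $y\ge\xi$ and $(y,y')\in W'$ on $[\tau_0,\infty)$. Put

$$\bar y(\tau)=\int_0^\infty e^{-u}y(\tau+u)\,du.$$

Then $(\bar y,\bar y')\in W'$, $\bar y'=\bar y-y\le\bar y$ and $\bar y(\tau_0)\lesssim\mathbf 1$. So $\bar y(\tau_0+\cdot)$ is a path of $W'$, and

$$\int_{\lfloor T/2\rfloor}^Tt^{-\rho-1}x\le\int_{\log T-3}^{\log T+1}\xi(\tau)\,d\tau\lesssim\bar y(\lfloor\log T\rfloor-3)\lesssim m(\log T).$$

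This is (A). □

## 5. The order of growth

Start with a critical system $W_0$. Theorem 2.3(ii) gives exponents $\rho^0$ and a critical system $W_1$, then exponents $\rho^1$ and a critical system $W_2$, and so on. Each step introduces one more logarithm. We now show that finitely many steps suffice.

For a system $W$ define the linear space

$$\mathcal L(W)=\{a\in\mathbb R^p\mid(x,v)\in W\text{ implies }(x,v+\beta ax)\in W\text{ for all }\beta\in\mathbb R\}.$$

If $W$ is critical then $\mathbf 1\notin\mathcal L(W)$, since otherwise $\mathrm C_1$ would contradict $\mathrm C_2$. We call $W$ *terminal with exponent $\rho$* if $\rho\in\mathcal L(W)$ and $W$ is invariant under the maps

$$(x,v)\mapsto(\lambda^\rho x,\lambda^{\rho-1}v),\qquad\lambda>0. \tag{5.1}$$

**Lemma 5.1.** *$W_{k+1}$ is terminal for some $k\le p-1$.*

**Proof.** Let $U_j$ be the limit of the images of $W_j$ under $(x,v)\mapsto(t^{-\rho^j}x,t^{1-\rho^j}v)$. These maps form a group, so $U_j$ is invariant under (5.1) with $\rho=\rho^j$. By (2.6),

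$$W_{j+1}=\{(\xi,\eta)\mid(\xi,\eta+\rho^j\xi)\in U_j\}. \tag{5.2}$$

The scalings and the shear in (5.2) leave $\mathcal L$ unchanged, and invariance passes to limits. Hence

$$\mathcal L(W_j)\subset\mathcal L(U_j)=\mathcal L(W_{j+1}). \tag{5.3}$$

The main point is that

$$\rho^j\in\mathcal L(U_{j+1}). \tag{5.4}$$

Write $\rho=\rho^j$ and $\sigma=\rho^{j+1}$, and let $(\xi,\eta)\in U_{j+1}$. There are $(\xi_t,\eta_t)\to(\xi,\eta)$ such that

$$\big(t^\sigma\xi_t,\ t^\sigma(\eta_t/t+\rho\xi_t)\big)\in U_j.$$

Fix $\beta\in\mathbb R$ and apply (5.1) with $1/\lambda=1+\beta/t$. The result is a point of $U_j$ of the same form, with $(\xi_t,\eta_t)$ replaced by

$$\big(\lambda^\rho\xi_t,\ \lambda^\rho((1+\beta/t)\eta_t+\beta\rho\xi_t)\big).$$

This pair tends to $(\xi,\eta+\beta\rho\xi)$, which therefore lies in $U_{j+1}$. This proves (5.4).

Let $k$ be the first index for which $\rho^k$ lies in the span of $\rho^0,\dots,\rho^{k-1}$. By (5.3) and (5.4), this $k$-dimensional span is contained in $\mathcal L(U_k)=\mathcal L(W_{k+1})$. That space does not contain $\mathbf 1$, so $k\le p-1$. Since $\rho^k\in\mathcal L(U_k)$, (5.2) gives $W_{k+1}=U_k$. Thus $W_{k+1}$ is terminal with exponent $\rho^k$. □

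**Lemma 5.2.** *A critical system that is terminal with exponent $\rho$ satisfies* (A) *and* (B) *in continuous time, with $r(T)=T^\rho$.*

**Proof.** Take $\xi>0$ with $(\xi,-\xi)\in W$. Since $\rho\in\mathcal L(W)$ and $W$ is a closed cone, $\rho\xi$ belongs to the linear space

$$V=\{v\mid(0,v)\in W\text{ and }(0,-v)\in W\}.$$

By (5.1), so does $\lambda^\rho\rho\xi$ for every $\lambda>0$. Distinct powers of $\lambda$ are linearly independent. Hence $V$ contains $\xi\mathbf 1_{\{i:\rho_i=a\}}$ for each $a\ne0$. It follows that membership of $(x,v)$ in $W$ does not depend on the components $v_i$ with $\rho_i\ne0$.

By (5.1), $(T^\rho\xi,-T^{\rho-1}\xi)\in W$. Suppose that $a=\max_i\rho_i>0$, and let $J=\{i\mid\rho_i=a\}$. Dividing by $T^a$ and letting $T\to\infty$ gives $(\xi\mathbf 1_J,0)\in W$. Then $(\xi\mathbf 1_J,\xi\mathbf 1_J)\in W$, contrary to $\mathrm C_2$. So $\rho\le0$. The path $e^{-t/T}T^\rho\xi$ starts below $\xi$ and proves (B).

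The vector $R_\varepsilon(s)$ does not depend on the $s_i$ with $\rho_i\ne0$. For a path with $x(0)\le\mathbf 1$, (3.3) and (5.1) therefore give

$$\frac1T\int_0^Tx\lesssim R_{1/T}(\mathbf 1)=R_{1/T}(T^\rho)=T^\rho R_1(\mathbf 1).$$

This proves (A). □

We can now prove the main result.

**Theorem 5.3.** *Assume $\mathrm H_1$–$\mathrm H_4$. For each good $i$ there are $\alpha_i>0$ and real numbers $d_{i0},\dots,d_{ip}$ such that, for every fixed $s>0$,*

$$f_T(s)_i\asymp\alpha_i^T\prod_{j=0}^p\ell_j(T)^{d_{ij}}\qquad(T\to\infty).$$

**Proof.** By monotonicity and homogeneity we may take $s=\mathbf 1$. Let $\alpha$ and $Z'$ be given by Theorem 2.3(i). Consider $W_0=W(Z')$ in discrete time, and $W_1,W_2,\dots$ in continuous time.

Take $k$ as in Lemma 5.1. By Lemma 5.2 and Theorem 3.2, the growth of $W_{k+1}$ has the order of a monomial of depth 1.

If the growth of $W_{j+1}$ has the order of a monomial of depth $h$, then Theorem 4.2 gives (A) and (B) for $W_j$ with a monomial of depth $h+1$. By Theorem 3.2, the growth of $W_j$ also has the order of a monomial of depth $h+1$.

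Descending to $W_0$ gives a monomial of depth $k+2\le p+1$. Theorem 4.1 restores the factor $\alpha^T$. □

Producibility and the positivity of $s$ serve only to exclude vanishing and periodicity.

**Corollary 5.4.** *Assume $\mathrm H_1$, $\mathrm H_2$ and $\mathrm H_4$, and let $s\ge0$. There is an integer $q\ge1$ such that, on each residue class of $T$ modulo $q$, each $f_T(s)_i$ is either eventually zero or has an order of the form (1.3).*

**Proof.** Let $J_t$ be the support of $f_t(s)$. The inequalities (3.1) do not use $\mathrm H_3$. They show that $J_{t+1}$ is determined by $J_t$, so this sequence eventually has some period $q$.

Fix $t$ in the periodic range with $J=J_t$ nonempty. Consider the pairs $(x,y)$ supported in $J$ for which $y$ can be reached from $x$ in $q$ periods. They form a technology on $\mathbb R^J$: closedness follows from $\mathrm H_2$, and producibility from $J_{t+q}=J$. By (3.1), $f_{t+nq}(s)\asymp f_{nq}(\mathbf 1_J)$. Apply Theorem 5.3 to this technology, and note that $\ell_j(n)\asymp\ell_j(t+nq)$. □

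The same conclusions hold for any fixed nonzero linear objective $\langle u,x(T)\rangle$ with $u\ge0$. Its optimal value lies between $\langle u,f_T(s)\rangle/p$ and $\langle u,f_T(s)\rangle$, and one of finitely many products (1.3) dominates the others.

## 6. The case of a concave map

Call $g:\mathbb R^p_+\to\mathbb R^p_+$ a *production map* if it is continuous, nondecreasing, concave, positively homogeneous of degree one and definable, and if $g(\mathbf 1)>0$. Then $Z=\{(x,y)\mid0\le y\le g(x)\}$ is a technology, and $f_T$ is the $T$-th iterate of $g$. So Theorem 5.3 gives the order of every coordinate of every positive orbit, whether or not $g$ has a positive eigenvector.

This special case already exhibits all the orders.

**Theorem 6.1.** *For every $k\ge0$, $\alpha>0$ and $d_0,\dots,d_k\in\mathbb R$, there is a production map $g$, in some dimension, such that one coordinate of $g^T(\mathbf 1)$ has order $\alpha^T\prod_{j=0}^k\ell_j(T)^{d_j}$. If the $d_j$ are rational, $g$ can be taken semialgebraic.*

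**Proof.** Multiplying $g$ by $\alpha$ supplies the geometric factor, so let $\alpha=1$. Start with one good whose stock is constantly 1. Given goods $u,v$, we may adjoin a good $y$, with initial stock 1, whose next value is one of

$$y+u,\qquad\frac{yu}{y+u},\qquad u^\theta v^{1-\theta}\quad(0<\theta<1).$$

Each rule yields a production map. Taking reciprocals of all stocks interchanges the first two rules and preserves the third.

Let $D_k\subset\mathbb R^{k+1}$ be the set of exponent vectors $(d_0,\dots,d_k)$ obtained in this way. It is convex by the third rule, and $D_k=-D_k$. By induction we may assume that it contains $\mathbb R^k\times\{0\}$; for $k=0$ this refers to the constant good.

Suppose that $D_k$ contains $\mathbb R^k\times\{d\}$ with $d\ge0$. Applying the first rule to a good of order $\ell_k^d/(\ell_0\cdots\ell_{k-1})$ gives a good of order $\ell_k^{d+1}$. By convexity, $D_k$ then contains $\mathbb R^k\times[0,d+1)$. Repeating this argument and using symmetry, we obtain $D_k=\mathbb R^{k+1}$. For rational exponents only rational weights $\theta$ are needed. □

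In contrast to the index of a matrix, the exponents can vary continuously with the coefficients. For $b>0$ let

$$g(x,y)=\Big(x+by,\ \frac{xy}{x+y}\Big).$$

The ratio $w=x/y$ obeys $w_{t+1}=w_t+1+b+b/w_t$, so $w_t=(1+b)t+O(\log t)$. Since $x_{t+1}/x_t=1+b/w_t$, we get $x_T\asymp T^{b/(1+b)}$.

Polynomial boundedness cannot be removed from $\mathrm H_4$. Let $h(u)=u/\log u$ for $u\ge e^2$, extended to $[0,e^2]$ by its tangent line. Then $h$ is positive, increasing and concave. The map

$$g(x,y)=(x,\ y+xh(y/x)),$$

extended continuously to $x=0$, gives a cone satisfying $\mathrm H_1$–$\mathrm H_3$. It is definable in the real exponential field, which is o-minimal. On the orbit of $\mathbf 1$ we eventually have $y_{t+1}=y_t(1+1/\log y_t)$. Hence $\log y_T\sim\sqrt{2T}$, which is incompatible with (1.3).

Theorem 5.3 determines growth within constant factors. We do not claim that the ratio of the two sides of (1.3) converges, or that the bound $p$ on the number of logarithms is the best possible.
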